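\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,float,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\newcommand{\pE}{\widetilde{\mathbf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ck}{\mathcal{C}_k}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Agnostic Proper Learning of Intersections of Halfspaces\\ in Quasi-Polynomial Time}
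\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning an intersection of $k$ halfspaces in $\R^d$ from Gaussian examples with adversarial labels. Polynomial regression does this in time $d^{\poly(\log(k)/\eps)}$, but its hypothesis need not be convex. The known noise-tolerant learners that return a polytope take time exponential in $k$.

We give proper approximation algorithms that run in time $d^{\poly(\log(k)/\eps)}$. The main one returns an intersection of $O(k\log(1/\eps))$ halfspaces with error $O(\log k+\log^2(1/\eps))\cdot\opt+\eps$. A second returns a convex set with error $O(\opt)+\eps$, provided that positive examples are not too rare. A third returns at most $k$ halfspaces, with error $\mathrm{polylog}(k/\eps)\cdot\opt^{1/4}+\eps$.

The key tool is a rescaling of the constraints of an arbitrary polytope, after which the largest constraint violation is both anti-concentrated and light-tailed. It implies that a simple non-convex loss over convex functions has accurate stationary points. We reach such a point through a sum-of-squares relaxation.
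\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

An intersection of $k$ halfspaces is a set $K=\{x\in\R^d: w_i\cdot x\le t_i,\ i=1,\dots,k\}$, regarded as the classifier that labels the points of $K$ positive. We call such a set a polytope, even if it is unbounded. The class of polytopes with at most $k$ constraints, including $\emptyset$ and $\R^d$, is denoted by $\Ck$. Its learnability has been studied for more than three decades \cite{Bau90,BK97,KOS08,Vem10}. We work in the following model.

\begin{definition}[Agnostic Learning under Gaussian Marginals]\label{def:model}
The learner receives i.i.d.\ samples from a distribution $\D$ on $\R^d\times\{\pm1\}$ whose $x$-marginal is $\mathcal N(0,I)$. The labels are arbitrary. The error $\err(R)$ of a set $R$ is the probability that exactly one of the events $x\in R$ and $y=1$ occurs. The learner must find a set whose error is small in terms of $\opt=\inf_{K\in\Ck}\err(K)$.
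\end{definition}

Klivans, O'Donnell and Servedio \cite{KOS08} proved that the polynomial regression algorithm of \cite{KKMS08} reaches error $\opt+\eps$ in time $d^{O(\log(k)/\eps^4)}$. The exponent has since been reduced to $O(\log(k)\log(1/\eps)/\eps^2)$ \cite{PSW26}. For fixed $\eps$, polytopes with polynomially many constraints can thus be learned in quasi-polynomial time. The hypothesis, however, is the sign of a polynomial with quasi-polynomially many coefficients, while the target is described by $O(dk)$ numbers.

\paragraph{The Cost of Proper Learning.}
Diakonikolas, Kane, Kontonis, Tzamos and Zarifis \cite{DKKTZ21} showed that for $k=1$ one can output a halfspace at qualitatively the same cost. They proposed the goal of matching polynomial regression with proper learners for richer classes, among them intersections of halfspaces. Tikhonov and Vasilyan \cite{TV26} extended their method to $\Ck$, with error $\opt+\eps$ and running time
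\[
d^{O(\log(k)\log(1/\eps)/\eps^2)}+\big(\sqrt{\log k}/\eps\big)^{O(k^2\sqrt{\log k}/\eps^{2.5})}\;.
\]
The method reduces the dimension to $\poly(k/\eps)$ and then tries all $k$-tuples of halfspaces from a cover. A better dimension reduction cannot remove the second term, because a cube with $k$ facets depends on $k/2$ directions. For $k=d$, the improper learner is quasi-polynomial and the proper one is exponential.

\paragraph{Relaxed Guarantees.}
For one halfspace, accepting error $O(\opt)+\eps$ leads to much faster algorithms \cite{ABL17,DKS18}. For $k$ halfspaces, such relaxations have improved the dependence on $d$, but the dependence on $k$ has remained exponential. The learner of \cite{DKS18}, which also tolerates corrupted points, returns a polytope with error $\widetilde O(k^{4/11}\opt^{1/11})+\eps$ in time $\poly(dk/\eps)+(k/\eps)^{O(k^2)}$. The learner of \cite{DIKZ25} has error $k\cdot\widetilde O(\opt)+\eps$ and takes time $\poly(d)2^{\poly(k/\eps)}$. The approximation schemes of \cite{DKM26,DIKM26} are improper and at least exponential in $k$. The polytope learners of \cite{Vem10,PV26} are for noiseless labels. We therefore ask:
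\begin{center}
\emph{Can an accurate polytope be found from adversarially labeled examples\\ in time quasi-polynomial in $k$?}
\end{center}

\subsection{Our Contributions}

We answer this question positively. In all statements $\D$ is as in Definition~\ref{def:model}, $d,k\ge2$, and $\eps\in(0,1/2)$. The algorithms succeed with probability at least $2/3$, which can be amplified by repetition and validation.

\begin{theorem}[Agnostic Learning with a Polytope]\label{thm:main}
There is an algorithm that runs in time $d^{\poly(\log(k)/\eps)}$ and outputs an intersection $P$ of $O(k\log(1/\eps))$ halfspaces with
\[
\err(P)\le O\big(\log k+\log^2(1/\eps)\big)\cdot\opt+\eps\;.
\]
\end{theorem}

The running time has the same form as that of polynomial regression, and the hypothesis is nearly as short as the target. The first stage of the algorithm already yields a convex set, with an approximation ratio that does not depend on $k$.

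\begin{theorem}[Constant-Factor Learning with a Convex Set]\label{thm:convex}
Let $p_+=\pr[y=1]$. There are an absolute constant $c>0$ and an algorithm that runs in time $d^{\poly(\log(k)/\eps)}$ and outputs a convex set $R$ such that
\[
\err(R)\le O(\opt)+\eps\qquad\text{whenever}\quad \opt\le c\,p_+/\log^2(2/p_+)\;.
\]
In all cases $\err(R)\le O(\log^2(2/p_+))\cdot\opt+\eps$. Membership in $R$ is decided by semidefinite programs within the same time bound.
\end{theorem}

In particular, the ratio is a constant whenever $p_+=\Omega(1)$. Finally, the number of constraints can be brought down to $k$ at a polynomial loss in the error.

\begin{theorem}[Strictly Proper Learning]\label{thm:strict}
There is an algorithm that runs in time $d^{\poly(\log(k)/\eps)}$ and outputs $\widehat K\in\Ck$ with $\err(\widehat K)\le O(\log^{5/4}(k/\eps))\cdot\opt^{1/4}+\eps$.
\end{theorem}

\begin{remark}[Dependence on the Dimension]\label{rem:dim}
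The dimension reduction of \cite{DKKTZ21,TV26} can be applied first (Appendix~\ref{app:dim}). The time in Theorem~\ref{thm:convex} then becomes $d^{\widetilde O(1/\eps^2)\log k}+2^{\poly(\log(k)/\eps)}$. This exponent of $d$ is that of the best improper agnostic learner, up to powers of $\log(1/\eps)$.
\end{remark}

\paragraph{Broader Context.}
Our guarantees are approximate. We do not reach the error $\opt+\eps$ that \cite{TV26} obtain in time exponential in $k$, and we do not obtain a constant ratio and few constraints at once. The analogous passage from improper to proper learning for monotone functions was made in \cite{LRV22,LV23} by local correction. That approach uses the fact that a violation of monotonicity is witnessed by a pair of points. Our approach is different and rests on log-concavity.

\subsection{Overview of Techniques}

\paragraph{Learning a Convex Set.}
We look for a convex function $\psi\ge0$ that is small on positive examples and large on negative ones. The natural witness is the positive part of $\phi=\max_i\lambda_i(w_i\cdot x-t_i)$, where $w_i\cdot x\le t_i$ are the constraints of the target $K$. If the weights $\lambda_i$ are small, then $\phi$ is near zero on many negative examples. If they are large, a few mislabeled examples dominate the loss. Different constraints need different scales, and one point can violate many constraints.

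The Balancing Lemma (Lemma~\ref{lem:balance}) chooses all the weights together. The region where a given constraint attains the maximum is convex, so $\phi$ has a log-concave law on it. A variational argument gives weights for which, roughly, the positive values of $\phi$ have median $1$ in every region. Then $\phi$ is anti-concentrated and has exponential tails, with constants independent of $k$. This is in the spirit of the rescalings of Lewis \cite{Lew78} and Tyler \cite{Tyl87}.

We use $\phi$ as a descent direction for a loss that charges $\log(1+\psi)$ to each positive example, and deduce that the stationary points reached by descent are accurate (Proposition~\ref{prop:landscape}). For one halfspace, a statement of this kind was proved in \cite{DKTZ20}.

A descent step requires optimizing over convex functions. The usual linear program, with one tangent plane per sample, overfits in high dimension. We instead let the tangent plane at $z$ be an affine function $Q(\cdot,z)$ whose coefficients are low-degree polynomials in $z$. The sum-of-squares relaxation \cite{Las01} of $\max_zQ(x,z)$ is convex in $x$, convex in $Q$, and at least $Q(x,x)$, which is linear in $Q$. We prove that degree $\poly(\log(k)/\eps)$ captures every maximum of $k$ affine functions (Proposition~\ref{prop:relax}). Sums of squares have been used for convex regression before, to certify the Hessian of a polynomial \cite{CH20}. Our functions are not polynomials.

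\paragraph{Rounding to a Polytope.}
Greedy covering \cite{BEHW89} needs halfspaces that cut off almost no positive points, and with noisy labels there may be none. We relabel the space by $R=\{\psi\le1\}$. The Balancing Lemma shows that the facets of $K$ can be pushed outward, at a logarithmic cost in error, until they miss all but a $\poly(\eps/k)$ part of $R$.

It remains to list candidate halfspaces. The algorithm of \cite{DKKTZ21} searches a subspace obtained from the gradients of an improper hypothesis. We search the \emph{convex hull} of sampled gradients, which has a quasi-polynomial cover by Maurey's sampling argument (Lemma~\ref{lem:list}).

For Theorem~\ref{thm:strict}, we show that if two polytopes with few constraints are close in measure, then the constraints that matter for one are close to constraints of the other. Clustering then leaves only $k$ of them.

\section{Preliminaries}

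We write $\gamma$ for the standard Gaussian measure, $\|x\|$ for the Euclidean norm, and $\|f\|_q=(\E\|f(x)\|^q)^{1/q}$ with $x\sim\gamma$. Logarithms are natural unless a base is shown, and $u_+=\max(u,0)$. The indicators of $y=1$ and $y=-1$ are $\1_+$ and $\1_-$. A \emph{constraint} is a function $\ell(x)=w\cdot x-t$ with $\|w\|=1$, and $t$ is its \emph{threshold}. The operator $T_\rho$ multiplies the degree-$j$ Hermite component of a function by $\rho^j$. For $\rho\in[0,1]$ we have $T_\rho f(x)=\E_{z\sim\gamma}f(\rho x+\sqrt{1-\rho^2}\,z)$. We set $\Gamma_k=\sqrt{2\log k}+2$.

\begin{fact}[Pr\'ekopa and Gr\"unbaum; see \cite{LV07}]\label{fct:lc}
If $H(x,t)$ is log-concave, then so is $t\mapsto\int H(x,t)\,dx$. A closed halfspace that contains the mean of a log-concave distribution has probability at least $1/e$.
\end{fact}

\begin{fact}[Nazarov; see \cite{KOS08,CCK17}]\label{fct:naz}
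For any constraints $\ell_1,\dots,\ell_k$ and $x\sim\gamma$, the variable $\max_i\ell_i(x)$ has density at most $\Gamma_k$. For $K\in\Ck$ we have $\|\1_K-T_\rho\1_K\|_1=O(\Gamma_k\sqrt{1-\rho})$.
\end{fact}

\begin{fact}[Hypercontractivity; see \cite{OD14}]\label{fct:hyp}
For $0\le\rho\le1/\sqrt3$ we have $\|T_\rho f\|_4\le\|f\|_2$. A polynomial $q$ of degree $j$ satisfies $\|q\|_4\le3^{j/2}\|q\|_2$.
\end{fact}

We count arithmetic operations on real numbers and suppress the exponentially small errors of semidefinite solvers. To \emph{validate} a list of $n$ hypotheses is to return the one with the least error on $O(\log(2n)/\eps^2)$ fresh samples. With probability $0.99$, this loses at most $\eps$ against the best member of the list.

\section{Agnostic Learning with a Convex Hypothesis}\label{sec:convex}

This section proves Theorem~\ref{thm:convex}. A \emph{score} is a convex function $\psi:\R^d\to[0,\infty)$, and we think of $e^{-\psi}$ as a soft indicator. Let $\sigma(u)=e^{-u}$ for $u\ge0$ and $\sigma(u)=1-u$ for $u<0$. This function is convex, decreasing and $1$-Lipschitz. Put $N(g)=\E[\1_-\,\sigma(g(x))]$. For a parameter $a\in(0,1/2]$, define the loss $J$ and its convex surrogate $J_\psi$ at $\psi$ by
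\begin{align*}
J(\psi)&=\E[\1_+\log(1+\psi)]+a\log\big(1+N(\psi)/a\big)\;,\\
J_\psi(g)&=\E\Big[\1_+\frac{g}{1+\psi}\Big]+\kappa_\psi N(g)\;,\qquad\text{where }\kappa_\psi=\frac{a}{a+N(\psi)}\;.
\end{align*}
We have $J\ge0$ and $J(0)\le a\log(1+1/a)\le1$. Since the logarithm is concave, any two scores satisfy
\begin{equation}\label{eq:mm}
J(g)-J(\psi)\le J_\psi(g)-J_\psi(\psi)\;.
\end{equation}
Fix an accuracy $\xi\in(0,1/2)$ and let $r=\sqrt{2\log(k/\xi)}$. Let $\mathcal F$ be the set of functions $\max(0,\lambda_1\ell_1,\dots,\lambda_k\ell_k)$, where $\lambda_i\ge0$ and the $\ell_i$ are constraints with thresholds in $[-r,r]$.

\begin{definition}
A score $\psi$ is \emph{stationary} if $J(\psi)\le J(0)$ and
\[
J_\psi(\psi)\le J_\psi(\theta\psi+f)+\xi\qquad\text{for all }\theta\in\{0,1\}\text{ and }f\in\mathcal F\;.
\]
\end{definition}

Algorithm~\ref{alg:score} finds such a score. The functions $U_Q,L_Q$ and the bound $B$ come from Proposition~\ref{prop:relax} below.

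\begin{algorithm}[H]
\caption{Finding a Stationary Score}\label{alg:score}
\begin{algorithmic}[1]
\Procedure{Convex-Score}{$k,\xi,a,\D$}
\State $\psi\gets0$.
\For{at most $\lfloor4/\xi\rfloor+1$ rounds}
\State Minimize to within $\xi/8$, over $\theta\in\{0,1\}$ and $\|Q\|\le B$, the function
\Statex \qquad\qquad\qquad $\Phi(\theta,Q)=\E[\1_+(\theta\psi+U_Q)/(1+\psi)]+\kappa_\psi N(\theta\psi+L_Q)$.
\State $g\gets\theta\psi+U_Q$. Estimate $J_\psi(\psi)-J_\psi(g)$ to within $\xi/4$.
\State \textbf{If} the estimate is less than $\xi/2$, exit the loop. Otherwise $\psi\gets g$.
\EndFor
\State \textbf{return} $\psi$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg:score}: Proof of Theorem~\ref{thm:convex}}

Deleting the constraints with threshold above $r$ changes a member of $\Ck$ on a set of measure at most $ke^{-r^2/2}=\xi$. We can therefore fix a \emph{benchmark} $K\in\Ck$ with all thresholds at most $r$ and
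\[
\eta:=\err(K)\le\opt+2\xi\;.
\]
Let $p=\gamma(K)$. We measure the distance of a score $\psi$ from $K$ by
\[
\alpha=\int_K(1-e^{-\psi})\,d\gamma\;,\qquad\beta=\int_{K^c}e^{-\psi}\,d\gamma\;,\qquad m=\alpha+5\beta\;.
\]
The convex set $R=\{\psi\le1\}$ satisfies
\begin{equation}\label{eq:R}
\gamma(R\sd K)\le\alpha/(1-1/e)+e\beta\le2m\;.
\end{equation}
The analysis has a structural part and a computational part. They are proved in Sections~\ref{ssec:landscape} and~\ref{ssec:relax}.

\begin{proposition}[Stationary Scores Are Accurate]\label{prop:landscape}
There is an absolute constant $c_0\in(0,1/10)$ with the following property. Suppose that $K\ne\R^d$ and
\begin{equation}\label{eq:regime}
\eta+\xi\le c_0\,p/\log^2(2/p)\;.
\end{equation}
Then there is a power of two $a\in[\xi,1/2]$ for which every stationary score has $m\le p/2$ and $m=O(\eta+\xi)$.
\end{proposition}

\begin{proposition}[Convex Relaxation]\label{prop:relax}
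There are a bound $B=d^{\poly(\log(k)/\xi)}$ and functions $U_Q,L_Q:\R^d\to\R$, indexed by the elements $Q$ of a Euclidean space of dimension at most $B$, such that:
\begin{enumerate}
\item Each $U_Q$ is a score, $L_Q\le U_Q$, and $U_0=0$.
\item For fixed $x$, the value $U_Q(x)$ is convex in $Q$ and $L_Q(x)$ is linear in $Q$. Both are $B(1+\|x\|)$-Lipschitz in $Q$. Their values and subgradients can be computed in time $\poly(B)$.
\item For every $f\in\mathcal F$ there are $Q$ with $\|Q\|\le B$ and a function $0\le\tilde f\le f$ with
\[
\E\big[(U_Q-\tilde f)_++(\tilde f-L_Q)_++(e^{-\tilde f}-e^{-f})\big]\le\xi/8\;.
\]
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg:score} runs in time $d^{\poly(\log(k)/\xi)}$ and returns a stationary score with probability at least $0.99$.
\end{lemma}
\begin{proof}
At all times $\psi$ is a sum of $O(1/\xi)$ functions $U_Q$ with $\|Q\|\le B$. It is therefore a score, it can be evaluated in time $\poly(B/\xi)$, and all the random variables that we average have second moment $\poly(B/\xi)$. In particular, we can estimate $\kappa_\psi$ accurately enough that the resulting change in $\Phi$ is at most $\xi/100$ everywhere on the feasible set.

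For each $\theta$, the function $\Phi(\theta,\cdot)$ is an expectation of convex functions whose Lipschitz constants have second moment $\poly(B)$. Projected stochastic subgradient descent \cite[Chapter~14]{SB14} minimizes it to the required accuracy in time $\poly(B/\xi)$. Within this time we can make every minimization and estimate fail with probability at most $\xi/10^4$. Assume that none fails.

Since $L_Q\le U_Q$ and $\sigma$ is decreasing, $J_\psi(\theta\psi+U_Q)\le\Phi(\theta,Q)$. Conversely, given $f\in\mathcal F$, take $Q$ and $\tilde f$ from Proposition~\ref{prop:relax}. Then $U_Q\le f+(U_Q-\tilde f)_+$ and
\[
\sigma(\theta\psi+L_Q)\le e^{-\theta\psi-f}+(e^{-\tilde f}-e^{-f})+(\tilde f-L_Q)_+\;,
\]
so $\Phi(\theta,Q)\le J_\psi(\theta\psi+f)+\xi/8$. Hence the function $g$ computed in each round satisfies
\[
J_\psi(g)\le\inf_{\theta,f}J_\psi(\theta\psi+f)+\xi/4\;.
\]
By \eqref{eq:mm}, every update decreases $J$ by at least $\xi/4$. So there are at most $4/\xi$ updates, and the loop ends through its exit test. At that point $J_\psi(\psi)\le J_\psi(g)+3\xi/4$, and $\psi$ is stationary.
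\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Set $\xi=c\,\eps/\log^2(2/\eps)$. Run Algorithm~\ref{alg:score} for every power of two $a\in[\xi,1/2]$. Validate the resulting sets $\{\psi\le1\}$ together with $\emptyset$ and $\R^d$.

The empty set has error $p_+$. This settles the cases $p_+\le\eps$ and $\opt>c\,p_+/\log^2(2/p_+)$. If $K=\R^d$, then $K$ is itself a candidate. In the remaining case, since $u/\log^2(2/u)$ is increasing on $(0,1]$, we have $\eta+\xi\le4c\,p_+/\log^2(2/p_+)$. For small $c$ this gives $p\ge p_+-\eta\ge p_+/2$, and then \eqref{eq:regime} holds. By Proposition~\ref{prop:landscape}, Lemma~\ref{lem:alg} and \eqref{eq:R}, some candidate has error $O(\eta+\xi)=O(\opt+\eps)$. Dividing $\eps$ by a constant finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:landscape}}\label{ssec:landscape}

The only property of $\gamma$ used in the next lemma is that it has a positive log-concave density.

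\begin{lemma}[Balancing Lemma]\label{lem:balance}
Let $K=\{x:\ell_i(x)\le0\text{ for all }i\}$ be a polytope with $0<p<1$ and no redundant constraint. Let $\psi$ be a score and $d\nu=e^{-\psi}d\gamma$. There are weights $\lambda_i>0$ such that $\phi=\max_i\lambda_i\ell_i$ satisfies:
\begin{enumerate}
\item[(a)] $\nu(0<\phi\le t)\le2t\beta$ for all $t\ge0$.
\item[(b)] If $m\le p/2$, then $\gamma(\phi\le t)\le p\,e^{2tm/p}$ for all $t\ge0$.
\item[(c)] $\gamma(\psi\le t<\phi)\le2^{-t}\beta$ for all $t\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $W_t(x)=e^{-(\psi(x)-t)_+}$. This function is positive, nondecreasing in $t$, and log-concave in $(x,t)$. For a real vector $u$, let $\phi_u=\max_ie^{u_i}\ell_i$ and
\[
\Xi(u)=\int_{K^c}\Big(W_1\,(\log\phi_u)_+-\tfrac12W_0\log\phi_u\Big)d\gamma\ \ge\ \tfrac12\int_{K^c}W_0\,|\log\phi_u|\,d\gamma\;.
\]
The integral is finite because each $\log|\ell_i|$ is integrable. It is continuous because $\log\phi_u(x)$ is $1$-Lipschitz in $u$. As $K$ has interior points and $\ell_i$ is not redundant, the set where $\ell_i$ is the only positive constraint has positive measure. On this set $\log\phi_u=u_i+\log\ell_i$. Hence $\Xi(u)\to\infty$ as $\|u\|\to\infty$, and $\Xi$ has a minimizer $u$. Take $\lambda_i=e^{u_i}$.

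The cells $C_i=\{\lambda_i\ell_i=\phi\}$ are convex, and they partition $\R^d$ up to a null set. Define
\[
G_i(t)=\int_{C_i}\1\{\lambda_i\ell_i>t\}\,W_t\,d\gamma\;.
\]
Then $G_i(0)>0$, and $G_i$ is log-concave by Fact~\ref{fct:lc}. Almost every $x$ lies in a single cell and has $\phi(x)\ne1$. We may therefore differentiate under the integral, which gives
\[
0=\partial_i\Xi(u)=G_i(1)-\tfrac12G_i(0)\;.
\]
The concave function $\log G_i$ lies above its chord on $[0,1]$, and below the extension of this chord elsewhere. Summing over $i$, the function $G(t)=\int_{\{\phi>t\}}W_t\,d\gamma$ has $G(0)=\beta$ and
\begin{equation}\label{eq:G}
G(t)\ge2^{-t}\beta\ \text{ for }t\in[0,1]\;,\qquad G(t)\le2^{-t}\beta\ \text{ for }t\notin(0,1)\;.
\end{equation}

Part (a) is trivial for $t\ge1$. For $t\in[0,1]$ we have $W_t\le e^tW_0$, so $\nu(\phi>t)\ge(2e)^{-t}\beta\ge(1-2t)\beta$.

For part (b), note that $W_{-1}=W_0/e$. By \eqref{eq:G}, $\nu(\phi>-1)\le2e\beta$, so $\nu(-1<\phi\le0)\le5\beta$. It follows that $\gamma(-1<\phi\le0)\le\alpha+5\beta=m$. The log-concave function $t\mapsto\gamma(\phi\le t)$ is thus at least $p-m$ at $t=-1$, and it equals $p$ at $t=0$. For $t\ge0$ it is at most $p(1-m/p)^{-t}\le p\,e^{2tm/p}$.

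Part (c) follows from \eqref{eq:G}, because $W_t=1$ on $\{\psi\le t\}$.
\end{proof}

Part (c) limits what the mislabeled examples can contribute to $J_\psi$.

\begin{claim}\label{clm:noise}
For every integer $j\ge1$, we have $\E[\1_+\,\phi_+/(1+\psi)]\le j\eta+2^{2-j}\beta$.
\end{claim}
\begin{proof}
Let $X=\phi_+/(1+\psi)$ and let $i\ge1$ be an integer. If $X>i$, then $\phi>i+\psi$, so the integer $t=\max(i,\lceil\psi\rceil)$ satisfies $\psi\le t<\phi$. By part (c), $\pr[X>i]\le\sum_{t\ge i}2^{-t}\beta=2^{1-i}\beta$. Summing over $i\ge j$ gives $\E(X-j)_+\le2^{2-j}\beta$. Finally, $X$ vanishes on $K$ and $\pr[y=1,\,x\notin K]\le\eta$, so $\E[\1_+\min(X,j)]\le j\eta$.
\end{proof}

We now prove the proposition. Let $c_1$ be a small absolute constant, and let $a\le1/2$ be the largest power of two with $a\log(1+1/a)\le c_1p$. Then $a=\Theta(p/\log(2/p))$, with constants depending on $c_1$. If $c_0$ is small enough in terms of $c_1$, then \eqref{eq:regime} gives
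\begin{equation}\label{eq:a}
(\eta+\xi)\log(1/a)\le c_1a\;.
\end{equation}
In particular $\eta+\xi\le2c_1a$ and $\xi\le a\le c_1p$. Since $p>\xi$, no threshold of $K$ is below $-r$.

Let $\psi$ be stationary and take $\phi$ from Lemma~\ref{lem:balance}. Every positive multiple of $\phi_+$ lies in $\mathcal F$. We use two consequences of $\err(K)=\eta$:
\begin{equation}\label{eq:compare}
\Big|N(g)-\int_{K^c}e^{-g}\,d\gamma\Big|\le\eta\ \text{ for all }g\ge0\;,\qquad\alpha\le\eta+2\E\Big[\1_+\frac{\psi}{1+\psi}\Big]\;.
\end{equation}
The second uses $1-e^{-u}\le2u/(1+u)$. As $u/(1+u)\le\log(1+u)$, it also gives $\alpha\le\eta+2J(0)\le\eta+2c_1p$.

\emph{Step 1: $\beta\le a$.} Suppose that $\beta>a$, and let $g=\psi+8\phi_+$. By part (a),
\[
\int_{K^c}e^{-g}\,d\gamma=\int_0^\infty8e^{-8t}\,\nu(0<\phi\le t)\,dt\le\beta/4\;.
\]
So $N(\psi)-N(g)\ge3\beta/4-2\eta\ge\beta/2$. Also $\kappa_\psi\ge a/(3\beta)$. Claim~\ref{clm:noise} with $j=\lceil\log_2(400/a)\rceil$, together with \eqref{eq:a}, gives
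\[
J_\psi(g)-J_\psi(\psi)+\xi\le8j\eta+0.08a-a/6+\xi\le O(c_1)\,a-0.08a<0\;.
\]
This contradicts stationarity.

\emph{Step 2: $m=O(\eta+\xi)$.} By Step 1, $N(\psi)\le2a$, so $\kappa_\psi\ge1/3$. Moreover $m\le\eta+7c_1p\le p/2$. From \eqref{eq:compare},
\[
J_\psi(\psi)\ge\frac{\alpha-\eta}{2}+\frac{\beta-\eta}{3}\ge\frac m{15}-\eta\;.
\]
Let $g=A\phi_+$ with $A=121$. By part (b),
\[
\int_{K^c}e^{-g}\,d\gamma\le\int_0^\infty Ae^{-At}\,p\,(e^{2tm/p}-1)\,dt=\frac{2m}{A-2m/p}\le\frac m{60}\;.
\]
Claim~\ref{clm:noise} with $j=13$ and the bound $\beta\le m/5$ give $\E[\1_+g/(1+\psi)]\le13A\eta+m/60$. Thus $J_\psi(g)\le m/30+O(\eta)$. Stationarity with $\theta=0$ yields $m/15\le m/30+O(\eta)+\xi$, which proves Proposition~\ref{prop:landscape}. \qed

\subsection{Proof of Proposition~\ref{prop:relax}}\label{ssec:relax}

We need polynomial approximation in $L_4$, with a degree that does not depend on the dimension. The next lemma is proved in Appendix~\ref{app:l4}.

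\begin{lemma}\label{lem:l4}
Let $s:\R^d\to\R^n$ be smooth. Suppose that everywhere $\|s(x)\|\le1$ and the Jacobian of $s$ has Frobenius norm at most $H$, where $H\ge1$. For every $\zeta\in(0,1/2)$ there is a polynomial map $q$ of degree $\poly(H/\zeta)$ with $\|q-s\|_4\le\zeta$.
\end{lemma}

Let $\xi_0=\xi/100$ and $\Lambda=\Gamma_k/\xi_0$. Choose $S=O(\Lambda r)$, $S\ge1$, so that $\|\Lambda\max_{i\le k}|\ell_i|\|_2\le S$ for all constraints with thresholds in $[-r,r]$. Set
\[
b=\log(k+1)/\xi_0\;,\qquad\zeta=\xi_0/S\;,\qquad\tau=\xi_0/S^2\;,\qquad\varrho=S\sqrt d/\xi_0\;.
\]
Let $D=\poly(\log(k)/\xi)$ be the degree given by Lemma~\ref{lem:l4} for $H=b\Lambda$ and $\zeta$.

\paragraph{The relaxation.}
The index $Q$ ranges over the polynomials $Q(x,z)$ that are affine in $x\in\R^d$ and have degree at most $4D$ in $z\in\R^d$. The norm is that of $L_2(\gamma\times\gamma)$. Take $B=(d\varrho D)^{CD}$ for a large constant $C$. Expanding in the Hermite basis shows that $|h(x)|\le B\|h\|_2$ whenever $\deg h\le4D$ and $\|x\|\le\varrho$.

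Let $\mathcal X$ be the set of linear functionals $\pE$ on polynomials in $z$ of degree at most $4D$ such that
\[
\pE[1]=1\;,\qquad\pE[h^2]\ge0\ \text{ if }\deg h\le2D\;,\qquad|\pE[h]|\le B\|h\|_2\ \text{ if }\deg h\le4D\;.
\]
Define
\[
U_Q(x)=\max\Big(0,\ \max_{\pE\in\mathcal X}\pE[Q(x,\cdot)]\Big)\;,\qquad L_Q(x)=Q(x,x)\,\1\{\|x\|\le\varrho\}\;.
\]
The function $U_Q(x)$ is a maximum of functions that are affine in $x$ and linear in $Q$, so it is convex in each. When $\|x\|\le\varrho$, evaluation at $x$ belongs to $\mathcal X$. Hence $L_Q\le U_Q$. The Lipschitz bounds follow from $\|Q(x,\cdot)\|_2\le(1+\|x\|)\|Q\|$.

The inner maximum is a semidefinite program of size $\poly(B)$, and a maximizer gives a subgradient. Its feasible set $\mathcal X$ lies in a ball of radius $B$. By Fact~\ref{fct:hyp}, it contains the ball of radius $9^{-D}$ around the Gaussian expectation within the hyperplane $\pE[1]=1$, so the ellipsoid method applies. This proves the first two items.

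\paragraph{Bounding the slopes.}
Let $f=\max(0,\lambda_1\ell_1,\dots,\lambda_k\ell_k)\in\mathcal F$. Put $f_0=0$, $f_i=\min(\lambda_i,\Lambda)\ell_i$, and $\tilde f=\max_{0\le i\le k}f_i$. Then $0\le\tilde f\le f$. Let $Y$ be the maximum of the $\ell_i$ with $\lambda_i>\Lambda$. Where $Y\le0$ we have $\tilde f=f$, and elsewhere $\tilde f\ge\Lambda Y$. By Fact~\ref{fct:naz},
\begin{equation}\label{eq:trunc}
\E[e^{-\tilde f}-e^{-f}]\le\E[\1\{Y>0\}e^{-\Lambda Y}]\le\Gamma_k/\Lambda=\xi_0\;.
\end{equation}

\paragraph{The polynomial $Q$.}
Define $s=(s_0,\dots,s_k)$ by $s_i=(e^{bf_i}/\sum_je^{bf_j})^{1/2}$, so that $\|s(x)\|=1$. Since $\nabla s_i=\frac b2s_i(\nabla f_i-\sum_js_j^2\nabla f_j)$, the Jacobian of $s$ has Frobenius norm at most $b\Lambda/2$. The distribution $(s_i^2)$ has entropy at most $\log(k+1)$, and therefore
\begin{equation}\label{eq:softmax}
\sum_is_i^2f_i\ \ge\ \frac1b\log\sum_ie^{bf_i}-\frac{\log(k+1)}{b}\ \ge\ \tilde f-\xi_0\;.
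\end{equation}
Let $q$ be the degree-$D$ approximation of $s$ from Lemma~\ref{lem:l4}. Put $Z=\sum_iq_i^2$ and
\[
Q(x,z)=\sum_iq_i(z)^2f_i(x)-\frac{(Z(z)-1)^2}{4\tau}\;.
\]
The last term penalizes the points $z$ where the weights $q_i(z)^2$ do not sum to about one. For every fixed $x$,
\[
\tilde f(x)+\tau\tilde f(x)^2-Q(x,z)=\sum_i\big(\tilde f(x)-f_i(x)\big)q_i(z)^2+\frac{\big(Z(z)-1-2\tau\tilde f(x)\big)^2}{4\tau}
\]
is a sum of squares in $z$. Thus $U_Q\le\tilde f+\tau\tilde f^2$ everywhere, and $\E(U_Q-\tilde f)_+\le\tau S^2=\xi_0$.

For the lower bound, let $\Delta=\sum_i|q_i^2-s_i^2|$. Pointwise, $|Z-1|\le\Delta\le\|q-s\|(2+\|q-s\|)$. Hence $\|\Delta\|_2\le3\zeta$. By \eqref{eq:softmax} and Cauchy--Schwarz,
\[
\E\big(\tilde f(x)-Q(x,x)\big)_+\le\xi_0+3\zeta S+\frac{9\zeta^2}{4\tau}\le7\xi_0\;.
\]
Also $\E[\tilde f\,\1\{\|x\|>\varrho\}]\le S\sqrt d/\varrho=\xi_0$, so $\E(\tilde f-L_Q)_+\le8\xi_0$. With \eqref{eq:trunc}, the three errors sum to at most $10\xi_0\le\xi/8$. Finally, Fact~\ref{fct:hyp} gives $\|Q\|\le S\|Z\|_2+\|Z-1\|_4^2/(4\tau)\le4S+9^D\le B$. \qed

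\section{Agnostic Learning with a Polytope}\label{sec:polytope}

We next round the convex set of Section~\ref{sec:convex} to a polytope and prove Theorem~\ref{thm:main}. The rounding uses no labeled examples, only membership queries to a set $R$. For a large constant $C$, let
\[
M=(Ck/\eps)^4\;,\qquad r_1=\sqrt{2\log M}\;,\qquad\tau=\eps/r_1\;,\qquad\rho=\sqrt{1-\tau^2}\;,\qquad F=T_\rho\1_R\;.
\]
The gradient $\nabla F(x)=\frac\rho\tau\E_z[z\,\1_R(\rho x+\tau z)]$ has norm at most $1/\tau$. Both $F$ and $\nabla F$ can be estimated by sampling.

\begin{algorithm}[H]
\caption{Rounding to a Polytope}\label{alg:round}
\begin{algorithmic}[1]
\Procedure{Round}{$k,\eps,R$}
\State Draw $dM^{15}$ points $x_j\sim\gamma$. Compute $\hat g_j$ within distance $1/(64r_1)$ of $g_j=\nabla F(x_j)$.
\State Let $\mathcal H$ consist of the sets $\{x:\hat g\cdot x\ge u\}$, where $\hat g$ is an average of $\lceil256r_1^2/\tau^2\rceil$ of the vectors $\pm\hat g_j$ (with repetition), and $u$ is a multiple of $1/16$ with $|u|\le r_1/\tau+1$.
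\State By sampling, discard all $H\in\mathcal H$ with $\gamma(H\cap\{F\ge3/4\})>2/M$, while keeping all those with $\gamma(H\cap\{F\ge1/2\})\le1/M$.
\State $P\gets\R^d$.
\For{$\lceil3k\log(1/\eps)\rceil$ rounds}
\State Estimate $\gamma(H\cap P)$ to within $\eps/(100k)$ for each remaining $H$.
\State $P\gets P\setminus H$ for the $H$ with the largest estimate, if there is one.
\EndFor
\State \textbf{return} the closure of $P$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg:round}: Proof of Theorem~\ref{thm:main}}

The rounding succeeds when $R$ is almost entirely contained in a nearby polytope. The proof is in Section~\ref{ssec:round}.

\begin{proposition}\label{prop:round}
Suppose that some $K'\in\Ck$ has $\gamma(K')\ge\eps$ and $\gamma(R\setminus K')\le M^{-14}$. With probability at least $0.98$, Algorithm~\ref{alg:round} returns a polytope $P$ with $\gamma(P\sd R)=O(\gamma(K'\setminus R)+\eps)$. It uses $d^{\poly(\log(k)/\eps)}$ time and queries.
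\end{proposition}

The benchmark $K$ may miss a part of $R$ of measure about $\opt$, which is far too much. The Balancing Lemma supplies a suitable $K'$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\xi=\eps^2/\log(2k)$. For every power of two $a\in[\xi,1/2]$, run Algorithm~\ref{alg:score}, and then run Algorithm~\ref{alg:round} on $R=\{\psi\le1\}$. Validate the resulting polytopes together with $\emptyset$ and $\R^d$.

Let $t=14\log_2M$. Both $t$ and $\log^2(2/\xi)$ are $O(\log k+\log^2(1/\eps))$, and their products with $\xi$ are $O(\eps)$. After dividing $\eps$ by a constant, it therefore suffices to exhibit a candidate with error
\[
O\big((t+\log^2(2/\xi))(\eta+\xi)+\eps\big)\;.
\]
If $K=\R^d$, take $K$. If $p\le\eps$ or \eqref{eq:regime} fails, take $\emptyset$, whose error is at most $p+\eta$. Otherwise, by Proposition~\ref{prop:landscape} and Lemma~\ref{lem:alg}, one of the scores has $m\le p/2$ and $m=O(\eta+\xi)$. If $p\le2tm$, take $\emptyset$ again.

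In the remaining case, let $\phi$ be given by Lemma~\ref{lem:balance} for this score, and put $K'=\{\phi\le t\}\in\Ck$. Parts (c) and (b) of the lemma give
\[
\gamma(R\setminus K')\le2^{-t}=M^{-14}\;,\qquad\gamma(K'\setminus K)\le p\,(e^{2tm/p}-1)\le4tm\;.
\]
Also $\gamma(K')\ge p\ge\eps$. By \eqref{eq:R} and Proposition~\ref{prop:round}, the output satisfies $\gamma(P\sd K)=O(tm+\eps)$, as required.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:round}}\label{ssec:round}

Since $\gamma(K')\ge\eps$, no threshold of $K'$ is below $-r_1$. Deleting those above $r_1$ enlarges $K'$ by measure at most $k/M\le\eps$. We may thus assume that all thresholds lie in $[-r_1,r_1]$. Let $K''$ be obtained by adding $5\tau$ to each of them. By Fact~\ref{fct:naz} and $\Gamma_k\le r_1$, we have $\gamma(K''\setminus K')\le5\eps$.

We use two facts about a probability measure $\mu\le M\gamma$. First, its mean $b$ has $\|b\|\le r_1$, since Jensen's inequality gives $e^{\|b\|^2}\le\E_\mu e^{b\cdot x}\le Me^{\|b\|^2/2}$. Second, for $\|v\|\le2r_1$ and any measurable set $A$, Cauchy--Schwarz gives
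\begin{equation}\label{eq:shift}
\pr_{x\sim\mu}[x+v\in A]\le Me^{\|v\|^2/2}\sqrt{\gamma(A)}\le M^5\sqrt{\gamma(A)}\;.
\end{equation}

\begin{lemma}\label{lem:list}
With probability at least $0.99$, for every $b\notin K''$ with $\|b\|\le r_1$, some $H\in\mathcal H$ contains $b$ and has $\gamma(H\cap\{F\ge1/2\})\le1/M$.
\end{lemma}
\begin{proof}
The sets $A_v=\{x:|\nabla F(x)\cdot v|>1/4\}$ are preimages of unions of two halfspaces under one fixed map, so they have VC dimension $O(d)$. By the $\eps$-net theorem \cite{HW87}, with probability $0.99$ every $A_v$ of measure greater than $M^{-14}$ contains some $x_j$. Assume this.

Let $\mathcal Z$ be the convex set of means of probability measures $\mu\le M\gamma$ supported on $\{F\ge1/2\}$. If $\mathcal Z$ is empty, then $\gamma(F\ge1/2)<1/M$, and any member of $\mathcal H$ containing $b$ will do. Otherwise we claim that
\begin{equation}\label{eq:sep}
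\max_j|g_j\cdot(b-b')|>1/4\qquad\text{for every }b'\in\mathcal Z\;.
\end{equation}
Suppose that this fails for the mean $b'$ of such a measure $\mu$, and let $v=b-b'$. Then $\|v\|\le2r_1$ and $\gamma(A_v)\le M^{-14}$. We integrate $\nabla F\cdot v$ along the segment from $x$ to $x+v$, and apply \eqref{eq:shift} at each point of the segment. This gives
\[
\E_{x\sim\mu}\big(F(x)-F(x+v)-1/4\big)_+\le\frac{2r_1}{\tau M^2}\;.
\]
As $F(x)\ge1/2$, Markov's inequality gives $\pr_\mu[F(x+v)<1/6]\le24r_1/(\tau M^2)$.

Let $\ell(x)=w\cdot x-t$ be a constraint of $K'$ with $\ell(b)>5\tau$, and let $A=\{F\ge1/6,\ \ell>4\tau\}$. For $x\in A$ we have $\ell(\rho x)>2\tau$, because $1-\rho\le\tau^2$ and $|t|\le r_1$. Therefore
\[
\pr_z[\rho x+\tau z\in R\setminus K']\ge1/6-\pr_z[w\cdot z\le-2]\ge1/9\;.
\]
Averaging over $x\sim\gamma$ gives $\gamma(A)\le9M^{-14}$, so $\pr_\mu[x+v\in A]\le3M^{-2}$ by \eqref{eq:shift}. Altogether,
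\[
\pr_\mu[\ell(x+v)>4\tau]\le27r_1/(\tau M^2)\;.
\]
The $L_2(\mu)$ norm of $\ell(x+v)-4\tau$ is at most $\sqrt M+4r_1\le2\sqrt M$. By Cauchy--Schwarz,
\[
\tau<\ell(b)-4\tau=\E_\mu[\ell(x+v)-4\tau]\le2\sqrt{27r_1/(\tau M)}\;.
\]
This is false when $C$ is large, which proves \eqref{eq:sep}.

By the minimax theorem, there is a single $g$ in the convex hull of the vectors $\pm g_j$ with $g\cdot(b-b')\ge1/4$ for all $b'\in\mathcal Z$. Sample $T=\lceil256r_1^2/\tau^2\rceil$ of these vectors independently, with the convex weights of $g$. Their average has mean squared distance at most $1/(\tau^2T)$ from $g$. So some such average lies within $1/(16r_1)$ of $g$, and the corresponding average $\hat g$ of the estimates lies within $5/(64r_1)$ of $g$. Hence $\hat g\cdot(b-b')>1/16$ for all $b'\in\mathcal Z$.

Round $\hat g\cdot b$ down to a multiple $u$ of $1/16$. The halfspace $H=\{\hat g\cdot x\ge u\}$ belongs to $\mathcal H$, contains $b$, and misses $\mathcal Z$. If $H\cap\{F\ge1/2\}$ had measure greater than $1/M$, its Gaussian barycenter would lie in both $H$ and $\mathcal Z$.
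\end{proof}

Assume the conclusion of the lemma. The list $\mathcal H$ has size $(dM)^{O(r_1^4/\eps^2)}$. So within the stated time, all the estimates in the algorithm can be made correct with probability $0.99$.

Consider a round in which $\Delta=\gamma(P)-\gamma(K'')\ge\eps$. For some constraint of $K''$, the points of $P$ that violate it form a convex set of measure at least $\Delta/k\ge1/M$. The Gaussian barycenter $b$ of this set lies outside $K''$ and has norm at most $r_1$. By Lemma~\ref{lem:list}, some remaining $H$ contains $b$. By Fact~\ref{fct:lc}, $\gamma(H\cap P)\ge\Delta/(ek)$. Allowing for the estimation error, the round decreases $\Delta$ by at least $\Delta/(3k)$. At the end, therefore,
\[
\gamma(P)\le\gamma(K'')+\eps\le\gamma(K')+6\eps\;.
\]
Each round removes measure at most $2/M$ from $\{F\ge3/4\}$, so at most $\eps$ is removed in total. By Fact~\ref{fct:naz},
\[
\gamma(K'\setminus P)\le\eps+4\|F-\1_{K'}\|_1\le4\gamma(R\sd K')+O(\eps)\;.
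\]
Since $\gamma(P\sd K')=\gamma(P)-\gamma(K')+2\gamma(K'\setminus P)$, the proposition follows. \qed

\section{Strictly Proper Learning}\label{sec:strict}

\subsection{Proof of Theorem~\ref{thm:strict}}

The last step discards all but $k$ constraints of a given polytope.

\begin{proposition}\label{prop:prune}
Let $P$ be a given polytope with at most $n$ constraints, where $n\ge k$, and let $\xi\in(0,1/2]$. Suppose that $\gamma(P\sd K)\le\xi$ for some $K\in\Ck$. In time $\poly(d,n,1/\xi)$ we can find $\widehat K\in\Ck$ such that, with probability at least $0.99$, one of $\widehat K$ and $\emptyset$ differs from $P$ on a set of measure $O(\xi^{1/4}\log^{3/4}(n/\xi))$.
\end{proposition}

To prove Theorem~\ref{thm:strict}, apply Theorem~\ref{thm:main} with accuracy $\eps'=(\eps/\log(2k))^5$. Its proof gives success probability at least $0.9$. The output $P$ has at most $n=O(k\log(1/\eps'))$ constraints, and it differs from a near-optimal $K\in\Ck$ on measure $O(\log^2(k/\eps)\,\opt+\eps')$. If this measure exceeds $1/2$, the claimed bound is trivial. Apply Proposition~\ref{prop:prune} for every power of two $\xi\in[\eps',1/2]$, and validate the results together with $\emptyset$. The error is $O(\log^{5/4}(k/\eps)\,\opt^{1/4}+\eps)$. Dividing $\eps$ by a constant gives the theorem. \qed

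\subsection{Proof of Proposition~\ref{prop:prune}}

We use the greedy algorithm for $k$-center with outliers.

\begin{fact}[\cite{CKMN01}]\label{fct:center}
Given a finite weighted metric space and a radius $u$, one can find in polynomial time $k$ balls of radius $3u$ that cover at least as much weight as any $k$ balls of radius $u$. All balls are centered at points of the space.
\end{fact}

In this proof we set
\[
r=4\sqrt{\log(n/\xi)}\ge\Gamma_n\;,\qquad\zeta=\xi^{1/4}r^{3/2}\;,\qquad h=\zeta/r\;,\qquad\delta=\zeta/r^2\;,\qquad\tau=h\delta^2\;.
\]
The goal is distance $O(\zeta)$. We may assume $\gamma(P)\ge3\zeta$, as otherwise $\emptyset$ works. Then $\zeta\le1/3$, and no threshold of $P$ or $K$ is below $-r$. Delete repeated constraints and those with threshold above $r$. After this, $\gamma(P\sd K)\le3\xi$.

Write $\phi_P$ for the maximum of the constraints of $P$, and similarly for other polytopes. An empty maximum is $-\infty$. The distance between constraints $w\cdot x-t$ and $w'\cdot x-t'$ is defined as $\|w-w'\|+|t-t'|/r$. Call $x$ \emph{typical} if $|(w-w')\cdot x|\le r\|w-w'\|$ for all normals $w,w'$ of $P$ and $K$. The atypical points have measure at most $\xi$. The \emph{weight} of a constraint $\ell$ of $P$ is $\gamma(-2h\le\ell=\phi_P\le-h)$.

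\begin{claim}\label{clm:rigid}
The constraints of $P$ at distance more than $5\delta$ from every constraint of $K$ have total weight $O(\xi/\delta^2)$.
\end{claim}
\begin{proof}
Draw $x\sim\gamma$ and an independent $s$ uniform on $(0,\tau]$. Let $x^P=x+(s-\phi_P(x))w$, where $w$ is the normal of the constraint $\ell$ of $P$ that is largest at $x$. Moving along $w$ increases $\ell$ at least as fast as any other constraint. So if $\phi_P(x)\in[-2h,0]$, then $\ell$ is still largest at $x^P$, and $\phi_P(x^P)=s$. The Gaussian densities at $x$ and $x^P$ differ by a factor $e^{O(hr)}=O(1)$. The map $(x,s)\mapsto(x^P,\phi_P(x))$ is injective up to a null set, and it preserves volume because it exchanges two coordinates. Therefore
\[
\pr\big[\phi_P(x)\in[-2h,0],\ x^P\in K\big]\le O(h/\tau)\,\gamma(K\setminus P)=O(\xi/\delta^2)\;.
\]
The same holds with $P$ and $K$ exchanged. Exclude these two events, the event $x\in P\setminus K$, and the event that $x$ is atypical. It suffices to show that in every remaining outcome with $u:=-\phi_P(x)\in[h,2h]$, the constraint $\ell$ is within $5\delta$ of a constraint of $K$.

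First, $\phi_K(x)\le-u+\tau$. This is clear if $\phi_K(x)<-2h$. Otherwise $\phi_K(x)\in[-2h,0]$, so $x^K\notin P$. As $\phi_P$ is $1$-Lipschitz, $0<\phi_P(x^K)\le-u+s-\phi_K(x)$.

Second, $x^P\notin K$. So some constraint $\ell'$ of $K$, with normal $w'$, has
\[
\ell'(x)+(s+u)\,w\cdot w'>0\;.
\]
Together with $\ell'(x)\le-u+\tau$, this gives $|\ell'(x)-\ell(x)|\le\tau$ and $w\cdot w'\ge(u-\tau)/(u+\tau)\ge1-2\delta^2$. Thus $\|w-w'\|\le2\delta$. Since $x$ is typical, the two thresholds differ by at most $\tau+2\delta r$. The distance between $\ell$ and $\ell'$ is then at most $5\delta$.
\end{proof}

By the claim, some $k$ balls of radius $10\delta$ centered at constraints of $P$ cover all but weight $O(\xi/\delta^2)$. Estimate each weight to within $\xi/n$ and apply Fact~\ref{fct:center}. We get at most $k$ centers whose balls of radius $30\delta$ cover all but weight $O(\xi/\delta^2)$. Let $\widehat K$ be the polytope defined by the centers, and $P'$ the one defined by all the covered constraints. Then $P\subseteq P'\subseteq\widehat K$. At typical points $\phi_{P'}\le\phi_{\widehat K}+30\delta r$, so Fact~\ref{fct:naz} gives
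\[
\gamma(\widehat K\setminus P')\le30\delta r^2+\xi=O(\zeta)\;.
\]
It remains to bound $\gamma(P'\setminus P)$. Let $\phi^*$ be the maximum of the uncovered constraints, and let
\[
V(t)=\gamma(\phi_{P'}\le-2h,\ \phi^*\le t)\;.
\]
This function is log-concave by Fact~\ref{fct:lc}. By Fact~\ref{fct:naz}, $V_0:=V(-2h)=\gamma(\phi_P\le-2h)$ lies between $\zeta$ and $\gamma(P)$. The difference $V(-h)-V_0$ is at most the uncovered weight. Using log-concavity and $\xi r/(\delta^2h)=\zeta$, we obtain
\[
V(r)\le V_0\big(V(-h)/V_0\big)^{(r+2h)/h}\le V_0\,e^{O(\zeta)/V_0}\le V_0+O(\zeta)\;.
\]
Finally, $\gamma(\phi^*>2r)\le\xi$ because all thresholds are at least $-r$, and the bound just proved holds in the same way for $V(2r)$. Hence $\gamma(P')\le V(2r)+\xi+2hr\le\gamma(P)+O(\zeta)$. \qed

\appendix

\section{Omitted Proof from Section~\ref{sec:convex}}\label{app:l4}

The contraction property below is a special case of complex hypercontractivity \cite{Epp89}. Its combination with a conformal map follows \cite{MN14,EI20}.

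\begin{proof}[Proof of Lemma~\ref{lem:l4}]
We first show that $T_\omega$ is a contraction on $L_4(\gamma;\mathbb C^n)$ whenever
\begin{equation}\label{eq:region}
\omega=1-t+tv\qquad\text{with }t\in(0,1],\ v\in\mathbb C,\ |v|\le1/\sqrt3\;.
\end{equation}
For $t=1$, write $v=|v|e^{i\vartheta}$. The operator $T_{e^{i\vartheta}}$ preserves the $L_2$ norm. The averaging operator $T_{|v|}$ contracts $L_2$ to $L_4$, by Fact~\ref{fct:hyp} applied to the pointwise norm. So $\|T_vf\|_4\le\|f\|_2\le\|f\|_4$.

For general $t$, write $x=\sqrt{1-t}\,x'+\sqrt t\,x''$ with independent Gaussians $x',x''$. Apply $T_v$ in the variable $x''$, and then take the conditional expectation given $x$. Both steps are contractions on $L_4$. Their composition is $T_\omega$, as one checks on the functions $e^{w\cdot x-\|w\|^2/2}$, whose span is dense.

Next let $\omega(u)=1-(1-u)^{1/3}$ for complex $|u|<1$. Then $1-\omega(u)=\lambda e^{i\vartheta}$ with $|\vartheta|<\pi/6$ and $0<\lambda^3<2\cos3\vartheta$. If $\lambda\le1$, then \eqref{eq:region} holds with $t=\lambda$, since $|e^{i\vartheta}-1|\le\pi/6<1/\sqrt3$. If $\lambda>1$, then $|\vartheta|<\pi/9$ and $\lambda<1.26$. In this case $|\lambda e^{i\vartheta}-1|^2\le(\lambda-1)^2+\lambda\vartheta^2<1/3$, and \eqref{eq:region} holds with $t=1$.

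The map $u\mapsto T_{\omega(u)}s$ is therefore holomorphic from the unit disc to $L_2$, and its values have $L_4$ norm at most $1$. By Cauchy's formula, its Taylor coefficients $F_j$ satisfy $\|F_j\|_4\le1$. Since $\omega$ has real coefficients and $\omega(0)=0$, each $F_j$ is a real polynomial map of degree at most $j$. For $\delta\in(0,1)$, take $u=1-\delta^3$ and $q=\sum_{j\le D}u^jF_j$. Then
\[
\|q-T_{1-\delta}s\|_4\le\delta^{-3}e^{-\delta^3D}\;.
\]
Finally, let $x,z$ be independent Gaussians and $x_\vartheta=x\cos\vartheta+z\sin\vartheta$. For each $\vartheta$, the point $x_\vartheta$ and its derivative are independent standard Gaussians. So $\frac{d}{d\vartheta}s(x_\vartheta)$ has $L_4$ norm at most $3^{1/4}H$. Integrating up to $\vartheta=\arccos(1-\delta)$ and applying Jensen's inequality gives $\|s-T_{1-\delta}s\|_4=O(H\sqrt\delta)$. Choose $\delta$ to be a small multiple of $(\zeta/H)^2$, and $D=\lceil\delta^{-3}\log(2/(\zeta\delta^3))\rceil$.
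\end{proof}

\section{Reducing the Dimension}\label{app:dim}

The following is a form of the dimension reduction of \cite{DKKTZ21,TV26}. We include a short proof.

\begin{lemma}
In time $d^{O(\log(k)\log(1/\eps)/\eps^2)}$ one can find a subspace $V$ of dimension $\poly(k/\eps)$ such that, with probability at least $0.99$, some member of $\Ck$ with normals in $V$ has error at most $\opt+O(\eps)$.
\end{lemma}
\begin{proof}
Let $Y(x)=\E[y\mid x]$, $\rho=1-\eps^2/\Gamma_k^2$, and $D=\lceil\log(2/\eps)/(1-\rho)\rceil$. Estimating the Hermite coefficients of $Y$ up to degree $D$ gives a degree-$D$ polynomial $g$ with $\|g-T_\rho Y\|_2\le\eps$. By Fact~\ref{fct:naz}, $|\E[yf]-\E[gf]|=O(\eps)$ for every $f=2\cdot\1_K-1$ with $K\in\Ck$.

The matrix $\E[\nabla g\,\nabla g^\top]$ has trace at most $D\|g\|_2^2\le4D$. Let $V$ be spanned by its eigenvectors with eigenvalue at least $\eps^2/k$, so that $\dim V\le4kD/\eps^2$.

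Given $K$, let $W$ be spanned by the projections of its normals onto $V^\perp$. Let a bar denote averaging over the component of $x$ in $W$. Since $\dim W\le k$, the Gaussian Poincar\'e inequality gives $\|g-\bar g\|_2\le\eps$. Hence $|\E[g(f-\bar f)]|=|\E[(g-\bar g)f]|\le\eps$. The function $\bar f$ is an average of classifiers from $\Ck$ with normals in $V$, and one of them has error at most $\err(K)+O(\eps)$.
\end{proof}

To obtain Remark~\ref{rem:dim}, apply the lemma with accuracy a small multiple of $\eps/\log^2(2/\eps)$. Then run the algorithm of Theorem~\ref{thm:convex} on the examples projected onto $V$. Its guarantees carry over with $c/2$ in place of $c$.

\end{document}
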